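\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Reg}}

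\title[Stochastic gradients in Wasserstein ascent-descent]{On stochastic gradients in Wasserstein ascent-descent dynamics and adversarial training in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a stochastic version of Wasserstein ascent-descent solves the adversarial training problem for smooth shallow neural networks globally and in polynomial time. Each particle follows its own single-sample gradients, the weights are updated multiplicatively, and new particles are added at each iteration. For any bounded data set, any initialization, and any fixed positive attack cost and weight decay, $T$ iterations produce an $O(T^{-1/2}\log T)$-Nash equilibrium. The number of neurons and the number of attacks per data point are polynomial in $T$, and depend neither on the dimension nor on the sample size. The reason is that gradient noise and reweighting together act as a substitute for convexity. We also prove that the associated mean-field equation converges to equilibrium in time average from arbitrary initial positions, that exact gradients can require exponentially many particles in the dimension, and that the degree of our polynomial is optimal up to a logarithmic factor under the exponential time hypothesis.
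\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem}

Adversarial training can be posed as a game between two probability measures. A learner chooses a distribution $\nu$ of parameters. An adversary chooses a coupling $\pi$ between the data distribution $\mu$ and a perturbed version of it, and pays for the transport. This leads to the problem
\begin{equation}\label{eq:game}
\min_{\nu\in\PP(\Theta)}\ \max_{\pi\,:\,\pi_z=\mu}\ \U(\pi,\nu),
\end{equation}
where $\pi_z$ is the first marginal of $\pi$. A pair $(\pi,\nu)$ is an \emph{$\epsilon$-Nash equilibrium} if
\[
\gap(\pi,\nu):=\sup_{\pi'}\U(\pi',\nu)-\inf_{\nu'}\U(\pi,\nu')\le\epsilon .
\]
In that case the risk of $\nu$ under the worst possible attack is within $\epsilon$ of the best achievable.

C.~A. Garc\'ia Trillos and N. Garc\'ia Trillos \cite{GG} proposed to solve \eqref{eq:game} with weighted particles, whose positions follow gradients and whose weights are updated multiplicatively. They proved that the particles have a mean-field limit, and that time averages of this limit are approximate equilibria. The second result assumes that the initial densities are bounded from below and that the total amount of transport is small. The particles then barely move, so they must cover the whole space from the outset, and such a cover has size exponential in the dimension. When the adversary is weak enough for its problem to be concave, these assumptions can be dropped for the adversary, though not for the learner. The first question left open in \cite{GG} is what happens when the gradients are computed on minibatches.

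We show that stochastic gradients remove the need for a cover. They need not be regarded as an error term: their noise points in the directions in which the problem is nonconvex, and the weights select the particles that it has moved well. As a result, problem \eqref{eq:game} can be solved at essentially the rate of convex stochastic optimization, for strong as well as weak adversaries, by a particle system of polynomial size.

\subsection{The model: robust learning with shallow neural networks}\label{sec:model}

Let $\mu$ be the empirical measure of the points $z_i=(x_i,y_i)$, $i=1,\dots,n$. The adversary may move $x_i$ within a compact convex set $\X_i\ni x_i$, and it keeps the labels fixed. We identify $\pi$ with its conditionals $\pi^i\in\PP(\X_i)$. A neuron is a pair $(a,b)\in\Theta:=\{-1,1\}\times\B$, where $\B\ni0$ is compact and convex. The sets $\X_i$ and $\B$ lie in the closed unit ball of $\R^d$. Given an activation $f$ and a loss $\ell$, we set
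\[
h_\nu(x):=\int_\Theta a f(b\cdot x)\,d\nu(a,b),\qquad
\Risk(\pi,\nu):=\frac1n\sum_{i=1}^n\int\ell(h_\nu(\tilde x),y_i)\,d\pi^i(\tilde x),
\]
and
\begin{equation}\label{eq:U}
\U(\pi,\nu):=\Risk(\pi,\nu)-\frac{c_a}{n}\sum_{i=1}^n\int|\tilde x-x_i|^2\,d\pi^i(\tilde x)+c_l\int|b|^2\,d\nu(a,b).
\end{equation}
This is the main example of \cite{GG}, with fixed labels and with weight decay. Small values of $c_a$ correspond to strong adversaries. We take $c_a,c_l\le1$.

The normalizations are a matter of scale. Other bounds on the inputs, the weights and the penalties can be absorbed into $f$ and $\ell$, which changes the constant $L$ below. An output weight in $[-1,1]$ is a mixture of the two signs, and offsets are obtained by appending a constant coordinate to the inputs.

We write $\ell'$ for the derivative of $\ell$ in its first argument. The parameter $\sigma$ in the next assumption is the size of an optional artificial noise.

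\begin{assumption}\label{ass}
There is $L\ge1$ such that $|f|$, $|f'|$ and $\mathrm{Lip}(f')$ are at most $L$ on $[-1,1]$. On the interval $[-\|f\|_\infty,\|f\|_\infty]$ each $\ell(\cdot,y)$ is convex, and $|\ell|$, $|\ell'|$ and $\mathrm{Lip}(\ell')$ are at most $L$. Moreover, one of the following holds:
\begin{enumerate}
\item[(a)] $|f'|\ge1/L$ and $|\ell'|\ge1/L$ on these intervals, and $\sigma=0$;
\item[(b)] $\sigma=4L^2$.
\end{enumerate}
\end{assumption}

\begin{example}
The sigmoid, $\tanh$ and softplus activations with the logistic loss $\log(1+e^{-yh})$, $y=\pm1$, fall under (a). For them sampling is the only source of noise. The squared loss with bounded labels and the squared ReLU fall under (b).
\end{example}

\subsection{Algorithm}\label{sec:algorithm}

We use $n+1$ \emph{populations} of weighted particles. Population $0$ represents $\nu$, and population $i\ge1$ represents $\pi^i$. Each particle has a fixed \emph{type} $a\in\A$ and a position $v\in\K$, and its population tries to decrease a loss of the form
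\begin{equation}\label{eq:V}
V(a,v)=\Phi(a,v)+c|v-o|^2 .
\end{equation}
For the learner, $\A=\{-1,1\}$, $(\K,c,o)=(\B,c_l,0)$, and
\[
\Phi^0(a,b):=\frac1n\sum_{i=1}^n\int\ell'(h_\nu(\tilde x),y_i)\,af(b\cdot\tilde x)\,d\pi^i(\tilde x).
\]
For population $i\ge1$ there is a single type, which we omit, $(\K,c,o)=(\X_i,c_a,x_i)$, and
\[
\Phi^i(\tilde x):=-\ell(h_\nu(\tilde x),y_i).
\]
Thus $V^0$ is the first variation of $\U$ in $\nu$, and the $-V^i$ make up its first variation in $\pi$.

A particle estimates $\nabla_v\Phi$ by sampling one particle of its opponent. Let $\zeta$ be an independent uniform sign. A neuron $(a,b)$ draws $i$ uniformly and $\tilde x\sim\pi^i$, and sets
\begin{equation}\label{eq:g0}
g:=\big(\ell'(h_\nu(\tilde x),y_i)\,af'(b\cdot\tilde x)+\sigma\zeta\big)\,\tilde x .
\end{equation}
An attack $\tilde x$ in population $i$ draws $(a,b)\sim\nu$, and sets
\begin{equation}\label{eq:gi}
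g:=\big(-\ell'(h_\nu(\tilde x),y_i)\,af'(b\cdot\tilde x)+\sigma\zeta\big)\,b .
\end{equation}
We denote the law of $g$ by $Q(a,v;\cdot)$. A subscript $t$ on $\Phi$, $V$ or $Q$ means that it is computed at $(\pi_t,\nu_t)$, and $P_\K$ is the Euclidean projection onto $\K$.

\begin{algorithm}[h]
\caption{Stochastic Wasserstein ascent-descent}\label{alg}
\begin{algorithmic}[1]
\Require Integers $T\ge4$ and $N\ge1$, and a reweighting rate $\kappa>0$. Set $p:=T^{-1/2}$.
\For{$t=0,\dots,T-1$}
\State \textbf{Birth.} In each population, multiply the existing weights by $t/(t+1)$. Add $N$ particles of each type at arbitrary positions in $\K$, with equal weights of total mass $1/(t+1)$.
\State Let $\nu_t,\pi^1_t,\dots,\pi^n_t$ be the weighted empirical measures of the populations.
\State \textbf{Reweighting.} Multiply the weight of each particle $(a,v)$ by $e^{-\kappa pV_t(a,v)}$, and normalize each population.
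\State \textbf{Transport.} Each particle $(a,v)$ draws $\xi\sim\mathrm{Bernoulli}(p)$ and $g\sim Q_t(a,v;\cdot)$, all draws being independent. If it was born in round $t_0$, it moves to
\[
P_\K\Big(v-\frac{1}{2c(t-t_0+1)}\Big(2c(v-o)+\frac{\xi}{p}\,g\Big)\Big).
\]
\EndFor
\State \Return $\bar\pi_T:=\frac1T\sum_{t<T}\pi_t$ and $\bar\nu_T:=\frac1T\sum_{t<T}\nu_t$.
\end{algorithmic}
\end{algorithm}

The transport step of Algorithm \ref{alg} is an unbiased stochastic gradient step on $V_t$, with the usual learning rate for a $2c$-strongly convex problem. The factor $\xi/p$ is a dropout mask on the gradient. The positions of newborn particles may depend on the past in any way. For instance, every neuron may start at $b=0$ and every attack at its clean data point. By the algorithm \emph{without births} we mean the variant that performs the birth step only at $t=0$. That variant is the scheme of \cite{GG} with stochastic gradients.

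\subsection{Main results}

For $c_a,c_l\in(0,1]$ we write
\[
\Lambda:=\frac1{c_a}+\frac1{c_l}.
\]

\begin{theorem}[Nash equilibria with polynomially many particles]\label{thm:main}
Suppose that Assumption \ref{ass} holds. There is $\kappa_0=\kappa_0(L)$, and for every $\kappa\ge\kappa_0$ there is $C=C(L,\kappa)$, with the following property. If $c_a,c_l\in(0,1]$ and $N\ge T^{C\Lambda}$, then with probability at least $1-e^{-T}$ the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\gap(\bar\pi_T,\bar\nu_T)\le C\Lambda\,\frac{\log T}{\sqrt T}.
\end{equation}
The same conclusion holds for the algorithm without births if $N\ge T^{C\Lambda}e^{C\sqrt T}$.
\end{theorem}

The constants do not depend on $d$, on $n$, on the data, or on the initial positions. The gap is measured against all attacks and all networks, of any width.

\begin{remark}[Running time]
A population has at most $2NT$ particles, so a round costs $O(ndN^2T^2)$ arithmetic operations and evaluations of $f$, $\ell$ and their derivatives. For $\epsilon\le1/2$, an $\epsilon$-Nash equilibrium is therefore reached in $O((\Lambda/\epsilon)^2\log^2(\Lambda/\epsilon))$ rounds, at total cost
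\begin{equation}\label{eq:cost}
nd\,(\Lambda/\epsilon)^{O(\Lambda)}.
\end{equation}
If $c_a=0$, as for the constrained adversary of \cite{Madry}, or if $c_l=0$, we may replace the vanishing parameter by $\epsilon$. This changes $\U$ by $O(\epsilon)$. The cost becomes $nd\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$, which is still linear in the size of the data set.
\end{remark}

There is no need to store the time average $\bar\nu_T$. One can choose $m$ independent uniform rounds in advance and draw one neuron from $\nu_t$ in each. Let $\hat\nu$ be the empirical measure of these $m$ neurons. This small network also generalizes.

\begin{corollary}[Robust learning of arbitrary distributions]\label{cor:learning}
In the setting of Theorem \ref{thm:main}, let the $z_i$ be i.i.d.\ with law $\mu_*$, and let $\X_i=\X(z_i)$ for a measurable family of sets $\X(z)$. Define the robust risk
\[
F_*(\nu):=\int\max_{\tilde x\in\X(z)}\big\{\ell(h_\nu(\tilde x),y)-c_a|\tilde x-x|^2\big\}\,d\mu_*(z)+c_l\int|b|^2\,d\nu .
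\]
Then, for a constant $C=C(L,\kappa)$,
\[
\E F_*(\hat\nu)-\inf_{\nu\in\PP(\Theta)}F_*(\nu)\le C\Big(\Lambda\frac{\log T}{\sqrt T}+\frac1{\sqrt m}+\sqrt{\frac{md\log(2n)}{n}}\Big).
\]
\end{corollary}

Theorem \ref{thm:main} follows from a regret bound for a general class of nonconvex losses, Theorem \ref{thm:online}. That result also applies to ensembles of deep networks; see Remark \ref{rem:deep}.

\subsubsection{The mean-field equation}

In the time variable $pt$, a particle uses a sampled gradient roughly at the rings of a Poisson clock of rate one. Let the penalty act through a second such clock, and set $\hat Q_t(a,v;\cdot):=Q_t(a,v;\cdot)+\delta_{2c(v-o)}$. Without births, and with a common learning rate $\eta_t$, each population $\rho_t\in\{\nu_t,\pi^1_t,\dots,\pi^n_t\}$ is then modeled by
\begin{equation}\label{eq:mf}
\frac{d}{dt}\int\varphi\,d\rho_t=\iint\big[\varphi(a,P_\K(v-\eta_tg))-\varphi(a,v)\big]\,\hat Q_t(a,v;dg)\,d\rho_t(a,v)-\kappa\int\varphi\,(V_t-\bar V_t)\,d\rho_t
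\end{equation}
for all continuous $\varphi$. Here and below $\bar V_t:=\int V_t\,d\rho_t$. This is the system of \cite{GG} with its transport term replaced by a jump term. We study \eqref{eq:mf} for its own sake: convergence of the particles to it is neither claimed nor used.

\begin{theorem}[Long time behavior of the mean-field equation]\label{thm:mf}
Suppose that Assumption \ref{ass} holds, that $c_a,c_l\in[0,1]$, and that $\kappa\ge\kappa_0(L)$. Let $\eta:[0,\infty)\to(0,\infty)$ be $C^1$ and nonincreasing. Let $\pi_0$ be arbitrary, and let $\nu_0$ give mass $1/2$ to each sign. Then \eqref{eq:mf} has a unique solution, and its time averages over $[0,t]$ satisfy
\[
\gap(\bar\pi_t,\bar\nu_t)\le\frac{C(L,\kappa)}{t}\Big(1+\frac1{\eta_t}+\int_0^t\eta_s\,ds\Big).
\]
In particular, the gap tends to zero whenever $\eta_t\to0$ and $t\eta_t\to\infty$.
\end{theorem}

The initial positions may be concentrated at a single point, and the total amount of transport may be infinite.

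\subsubsection{Lower bounds}

Our last result shows that the noise cannot be removed and that the exponent in \eqref{eq:cost} cannot be improved by more than a logarithmic factor.

\begin{theorem}\label{thm:lower}
Let $\ell$ be the hinge loss, so that $\ell(h,y)=1-yh$ for $|h|\le1$ and $y=\pm1$.
\begin{enumerate}
\item[(i)] Let $f=\tanh$, let $\B$ be the unit ball, and let $c_l=1/40$. In every dimension $d$ there is a random data set with $n=3$ and the following property. Consider any scheme that creates at most $N'$ neurons, at positions independent of the data, moves them by exact projected gradient steps on $V^0_t$ with learning rates in $[0,1/(2c_l)]$, and reweights them arbitrarily. With probability at least $1-2N'e^{-d/90}$, all its iterates and all their averages have gap larger than $1/40$.
\item[(ii)] Let $f(s)=(s_+)^2$, and assume the randomized exponential time hypothesis. No randomized algorithm approximates the value of \eqref{eq:game} within $\epsilon$, with probability $2/3$, in time $(nd\Lambda/\epsilon)^{o(\Lambda/\log\Lambda)}$. This holds even when $\B$ is a cube.
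\end{enumerate}
\end{theorem}

The example in (i) satisfies Assumption \ref{ass}(a). On it, the sampling noise alone reduces the number of neurons needed for accuracy $1/40$ from $e^{\Omega(d)}$ to a constant.

\subsection{Literature review}

The closest work is \cite{GG}, discussed above. For bilinear payoffs, Wasserstein--Fisher--Rao ascent-descent was introduced in \cite{DJMRB}, where global guarantees are obtained when transport is a small perturbation of reweighting. Local exponential convergence of a proximal version is proved in \cite{WC}. For minimization, the global results in \cite{CB,Chizat,RJBV} rely on well spread initializations. The recent paper \cite{DGM} avoids this by combining stochastic gradients with births at uniformly random locations. It obtains the rate $(\log T/T)^{1/(2(2+d))}$, whose exponent deteriorates with the dimension.

Another way to explore is to add isotropic noise. For minimization this gives the mean-field Langevin dynamics \cite{NWS}. For games, convergence is known under time scale separation \cite{Lu} or with time-averaged gradients \cite{LM}, while the plain dynamics can oscillate \cite{MPV}. General guarantees of this kind concern an entropy-regularized problem, and their constants are exponential in the inverse temperature. Polynomial width and time in the mean-field regime have been obtained for special data distributions and without an adversary, for instance in \cite{MHDGM}.

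For adversarial training with a transport penalty, \cite{SND} proves convergence to stationary points when the adversary is weak, and \cite{CXZZ} proves convergence to stationary points under conditions that allow larger budgets. The guarantees of \cite{Gao,LT} concern networks that stay close to their initialization, and they are relative to a given attack procedure or assume an optimal one. We are not aware of an earlier result in which gradient dynamics, run by both players, reach a global equilibrium of \eqref{eq:U} in polynomial time for arbitrary data and any fixed budget.

Norm bounds are known to help algorithms of other kinds. Sigmoidal units of bounded norm can be learned improperly with kernels \cite{SSS}. Problems with few directions of negative curvature can be solved by a grid search over those directions \cite{Vavasis}, and a single best response in \eqref{eq:U} is a problem of this type. It is plausible that such a search, used as the offline oracle in \cite{AGH,SN}, gives another polynomial method for \eqref{eq:U}. Algorithm \ref{alg} uses no such oracle and never identifies those directions.

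Several ingredients of our proof come from online learning. These are the passage from regret to equilibria \cite{FS}, the analysis of gradient descent with learning rate $1/t$ \cite{HAK}, and the link between gradient descent and Gaussian exponential weights \cite{HEK}. The birth step is the one used by Hazan and Seshadhri \cite{HS} to obtain adaptive regret for convex losses. The Gaussian perturbation in Lemma \ref{lem:conc} is a PAC-Bayesian device, as in \cite{LST}. What we add is the convexity property of Section \ref{sec:convexity} and the second moment argument of Section \ref{sec:particles}, which shows that births make polynomially many particles enough.

\subsection{Outline}

Section \ref{sec:convexity} introduces the property that replaces convexity and verifies it for \eqref{eq:U}. Section \ref{sec:mf} proves Theorem \ref{thm:mf}, where the mechanism is easiest to see. Section \ref{sec:particles} treats the finite particle system and proves Theorem \ref{thm:main} and Corollary \ref{cor:learning}. Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section \ref{sec:conclusions} concludes. Two auxiliary results are proved in the appendix.

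\section{A convexity interpretation of stochastic gradients}\label{sec:convexity}

\subsection{Convexity relative to a sampling law}

\begin{definition}\label{def:convex}
Let $\beta>0$, and for each $v\in\K$ let $Q(v;\cdot)$ be a probability measure on $\R^d$. A function $\Phi:\K\to\R$ is \emph{$\beta$-convex for $Q$} if
\begin{equation}\label{eq:convex}
\Phi(v)-\Phi(u)\le\int\frac{e^{\beta\,g\cdot(v-u)}-1}{\beta}\,Q(v;dg)\qquad\text{for all }u,v\in\K .
\end{equation}
\end{definition}

If $Q(v;\cdot)$ has mean $\nabla\Phi(v)$, the limit of \eqref{eq:convex} as $\beta\to0$ is ordinary convexity. The next term in $\beta$ is $\frac\beta2\int(g\cdot(v-u))^2\,Q(v;dg)$, so negative curvature is allowed in the directions taken by $g$. Since $(e^{\beta s}-1)/\beta$ is nondecreasing in $\beta$ for every real $s$, a $\beta$-convex function is $\beta'$-convex for all $\beta'\ge\beta$.

The following criterion, proved in Appendix \ref{app:secant}, says that it is enough to recover $\Phi(v)-\Phi(u)$ by sampling the gradients at slightly different positive rates.

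\begin{lemma}\label{lem:secant}
Let $s$ and $r$ be random variables such that $|s|\le D$, $r\ge r_0$ and $\E(r-1)^2\le A\,\E s^2$, where $r_0\in(0,1]$. Then
\[
\E[rs]\le\frac1\beta\,\E[e^{\beta s}-1]\qquad\text{for all }\beta\ge\max\{1,\,2A(2+D)/r_0^2\}.
\]
\end{lemma}

\begin{proposition}\label{prop:convex}
Under Assumption \ref{ass} there is $\beta_0=\beta_0(L)$ such that the following holds for every $(\pi,\nu)$ and every population. The oscillation of $\Phi$ on $\A\times\K$ is at most $M:=2L^2$, the stochastic gradients satisfy $|g|\le G:=5L^2$, and each $\Phi(a,\cdot)$ is $\beta_0$-convex for $Q(a,\cdot\,;\cdot)$.
\end{proposition}

\begin{proof}
The first two claims are immediate. Fix $a$ and $u,v\in\K$. Expectations below refer to the samples in \eqref{eq:g0} or \eqref{eq:gi}.

For a neuron, let $\bar f'$ be the average of $f'$ between $u\cdot\tilde x$ and $v\cdot\tilde x$, and set
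\[
w:=\tilde x\cdot(v-u),\qquad q:=\ell'(h_\nu(\tilde x),y_i)\,af'(v\cdot\tilde x),\qquad\bar q:=\ell'(h_\nu(\tilde x),y_i)\,a\bar f'.
\]
For an attack, let $\bar f'$ be the average of $f'$ between $b\cdot u$ and $b\cdot v$, let $\bar\ell'$ be the average of $\ell'(\cdot,y_i)$ between $h_\nu(u)$ and $h_\nu(v)$, and set
\[
w:=b\cdot(v-u),\qquad q:=-\ell'(h_\nu(v),y_i)\,af'(b\cdot v),\qquad\bar q:=-\bar\ell'\,a\bar f'.
\]
In both cases $|q|,|\bar q|\le L^2$, and
\[
\Phi(a,v)-\Phi(a,u)=\E[\bar qw],\qquad s:=g\cdot(v-u)=(q+\sigma\zeta)w .
\]
For an attack we have $|h_\nu(v)-h_\nu(u)|\le L\,\E|w|$. So in both cases $|\bar q-q|\le L^3(|w|+\E|w|)$, and hence
\[
\E(\bar q-q)^2\le4L^6\,\E w^2 .
\]

Under (a), the functions $f'$ and $\ell'(\cdot,y_i)$ have constant signs. Thus $q$ and $\bar q$ have the same sign, and their moduli are at least $L^{-2}$. We take $r:=\bar q/q\ge L^{-4}$. Under (b) we take $r:=1+\zeta(\bar q-q)/\sigma\ge1/2$, and we note that $|q+\sigma\zeta|\ge3L^2$. With either choice,
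\[
\E[rs]=\E[\bar qw],\qquad|r-1|\le L^2|\bar q-q|,\qquad|w|\le L^2|s| .
\]
Lemma \ref{lem:secant} now applies with $D=2G$, $r_0=1/(2L^4)$ and $A=4L^{14}$.
\end{proof}

From now on we set $\kappa_0:=2\beta_0$. The oscillation of $V$ is at most $M':=M+4$.

\subsection{From regret to Nash equilibria}

The payoff $\U$ is affine in $\pi$ and convex in $\nu$. Therefore, for any $(\pi',\nu')$,
\[
\U(\pi',\nu_t)-\U(\pi_t,\nu')\le\int V^0_t\,d(\nu_t-\nu')+\frac1n\sum_{i=1}^n\int V^i_t\,d(\pi^i_t-\pi'^{\,i}).
\]
We average over $t$ and use Jensen's inequality in $\nu$ to obtain
\begin{equation}\label{eq:gapreg}
\gap(\bar\pi_T,\bar\nu_T)\le\frac1T\Big(\Reg^0+\frac1n\sum_{i=1}^n\Reg^i\Big),\qquad\Reg^i:=\sup_{a,u}\sum_{t<T}\big(\bar V^i_t-V^i_t(a,u)\big).
\end{equation}
The same inequality holds in continuous time, with integrals in place of the sums over $t$. It thus suffices to study one population facing an arbitrary sequence of losses.

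\section{Long term behavior of the mean-field equation}\label{sec:mf}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Well-posedness is proved in Appendix \ref{app:wp}. Fix a population and a point $(a,u)\in\A\times\K$. Define
\[
\varphi_t(a',v):=\mathbf 1_{a'=a}\exp\Big(-\frac{\kappa|v-u|^2}{2\eta_t}\Big),\qquad I_t:=\int\varphi_t\,d\rho_t,
\]
and write $\Delta:=V_t(a,v)-V_t(a,u)$. The measure $\hat Q_t$ has mass $2$ and is supported in $\{|g|\le G+4\}$. The function $\Phi_t(a,\cdot)$ is $\kappa$-convex for $Q_t$, the penalty is convex, and $e^x-1\ge x$. Hence
\[
\int e^{\kappa g\cdot(v-u)}\,\hat Q_t(a,v;dg)\ge(2+\kappa\Delta)_+ .
\]
Set $\delta_t:=\kappa\eta_t(G+4)^2/2$ and $\lambda:=2+\kappa M'$. Since $P_\K$ does not increase the distance to $u$,
\[
\varphi_t(a,P_\K(v-\eta_tg))\ge\varphi_t(a,v)\,e^{\kappa g\cdot(v-u)-\delta_t}.
\]
The inner integral in \eqref{eq:mf} is therefore at least
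\[
\varphi_t\,\big(e^{-\delta_t}(2+\kappa\Delta)_+-2\big)\ge\varphi_t\,(\kappa\Delta-\lambda\delta_t).
\]
When we add the reweighting term, the value $V_t(a,v)$ cancels. Using also that $\partial_t\varphi_t\ge-2\kappa(1/\eta_t)'\varphi_t$, we find
\[
\frac{d}{dt}I_t\ge\Big(\kappa\big(\bar V_t-V_t(a,u)\big)-\lambda\delta_t-2\kappa(1/\eta_t)'\Big)I_t .
\]
Finally, $I_0\ge\frac12e^{-2\kappa/\eta_0}$ and $I_t\le1$. It follows that
\[
\int_0^t\big(\bar V_s-V_s(a,u)\big)\,ds\le\frac{\log2}{\kappa}+\frac2{\eta_t}+\frac{\lambda(G+4)^2}{2}\int_0^t\eta_s\,ds,
\]
and \eqref{eq:gapreg} concludes the proof.
\end{proof}

\section{From the mean-field equation to polynomially many particles}\label{sec:particles}

The quantity $I_t$ above can be exponentially small, and a polynomial number of particles cannot represent so little mass. We therefore work directly with the particle system. The idea is that the mass near $u$ becomes very small only after the population has been doing much better than $u$. Particles born at the moment when its lead over $u$ is greatest never see this happen.

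We consider one population that performs the birth, reweighting and transport steps of Algorithm \ref{alg} against general losses of the form \eqref{eq:V}. Its measure in round $t$ is $\rho_t$.

\begin{assumption}\label{ass:online}
The set $\K\ni o$ is a compact convex subset of the unit ball of a Euclidean space, $|\A|\le2$, and $c\in(0,1]$. There is a filtration $(\F_t)$ such that $\Phi_t$, $Q_t$ and the particles that form $\rho_t$ are $\F_t$-measurable. The variables $\xi$ and $g$ of round $t$ are $\F_{t+1}$-measurable, and given $\F_t$ they are independent with the prescribed laws. Each $\Phi_t$ is continuous and has oscillation at most $M$, each $Q_t(a,v;\cdot)$ is supported in $\{|g|\le G\}$, and each $\Phi_t(a,\cdot)$ is $\beta$-convex for $Q_t(a,\cdot\,;\cdot)$. Finally, $\kappa=2\beta$.
\end{assumption}

The losses may thus depend on the entire past and on the current state of the population. For $0\le t_0\le t\le T$ we write
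\[
\Reg_{t_0,t}(a,u):=\sum_{j=t_0}^{t-1}\big(\bar V_j-V_j(a,u)\big).
\]

\begin{theorem}[Regret for nonconvex losses]\label{thm:online}
Under Assumption \ref{ass:online} there is $C=C(\beta,G,M)$ such that, if $N\ge T^{C/c}$, then with probability at least $1-e^{-3T}$
\[
\sup_{(a,u)\in\A\times\K}\Reg_{0,T}(a,u)\le\frac Cc\sqrt T\log T .
\]
Without births, the same holds if $N\ge T^{C/c}e^{C\sqrt T}$.
\end{theorem}

In the proof, $C_1,C_2,C_3$ denote constants that depend only on $\beta$, $G$ and $M$.

\subsection{A martingale for each particle}

A \emph{cohort} is the set of the $N$ particles of a given type $a$ born in a given round $t_0<T$. We fix a cohort and drop $a$ from the notation. Let $v_t^k$, $\xi_t^k$, $g_t^k$ be the position and the draws of its $k$-th particle in round $t$, and let $\eta_t:=1/(2c(t-t_0+1))$. Write $[\,\cdot\,]$ for truncation to the interval $[-2G,2G]$. For every $u$ in the ambient space, define
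\[
X_t^k(u):=\exp\Big(\beta\xi_t^k\Big([g_t^k\cdot(v_t^k-u)]-\frac{\eta_tG^2}{p}\Big)\Big).
\]
Its conditional mean given $\F_t$ is
\begin{equation}\label{eq:m}
m_t^k(u):=1-p+p\,e^{-\beta\eta_tG^2/p}\int e^{\beta[g\cdot(v_t^k-u)]}\,Q_t(v_t^k;dg).
\end{equation}
For $t_0\le t\le T$ we set
\[
Y_t^k(u):=\prod_{j=t_0}^{t-1}\frac{X_j^k(u)}{m_j^k(u)},\qquad Z_t(u):=\frac1N\sum_{k=1}^NY_t^k(u),\qquad S_t(u):=\frac1N\sum_{k=1}^NY_t^k(u)^2 .
\]
Each $Y^k(u)$ is a martingale with mean one, and all these quantities are continuous in $u$. The truncation has no effect when $u\in\K$. Since $p\le1/2$, we always have
\begin{equation}\label{eq:J}
m_t^k(u)\ge\frac12,\qquad0\le\frac{X_t^k(u)}{m_t^k(u)}\le J:=2e^{2\beta G}.
\end{equation}

The next estimate holds for every realization of the randomness.

\begin{lemma}\label{lem:pathwise}
There is a deterministic $H\ge1$, with $\log H\le(C_1/c)\log T$, such that
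\begin{equation}\label{eq:key}
S_t(u)\le H\exp\big(-\kappa p\,\Reg_{t_0,t}(u)\big)\qquad\text{for all }u\in\K\text{ and }t_0\le t\le T .
\end{equation}
Without births, the same holds for $t_0=0$.
\end{lemma}

\begin{proof}
In the first two steps we consider one particle and omit the index $k$.

\emph{Step 1: an upper bound on $X$.} Let $\Pi(v):=c|v-o|^2$ and $E_j:=c(j-t_0)|v_j-u|^2$, so that $E_{j+1}=|v_{j+1}-u|^2/(2\eta_j)$. We drop the projection, expand the square, and use $|2c(v_j-o)|\le4$. This gives
\[
E_{j+1}\le E_j+c|v_j-u|^2-\Big(2c(v_j-o)+\frac{\xi_j}{p}g_j\Big)\cdot(v_j-u)+\eta_j\Big(16+\frac{\xi_jG^2}{p^2}\Big).
\]
Since $\Pi(v_j)-\Pi(u)=2c(v_j-o)\cdot(v_j-u)-c|v_j-u|^2$, multiplying by $\beta p$ yields
\begin{equation}\label{eq:logX}
\log X_j(u)\le\beta p\,\big(E_j-E_{j+1}-\Pi(v_j)+\Pi(u)+16\eta_j\big).
\end{equation}

\emph{Step 2: a lower bound on $m$.} Let $\Delta:=\Phi_j(v_j)-\Phi_j(u)$, $\delta:=\beta\eta_jG^2/p$ and $B:=1+\beta M$. By \eqref{eq:convex} and \eqref{eq:m},
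\[
m_j(u)\ge1+px,\qquad\text{where }x:=e^{-\delta}(1+\beta\Delta)_+-1 .
\]
We have $-1\le x\le B$ and $x\ge\beta\Delta-\delta B$. As $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, it follows that
\begin{equation}\label{eq:logm}
\log m_j(u)\ge\beta p\,\Delta-\beta G^2B\,\eta_j-p^2B^2 .
\end{equation}
We subtract \eqref{eq:logm} from \eqref{eq:logX} and sum over $j$. Note that $E_{t_0}=0\le E_t$, $p^2T=1$, and $\sum_j\eta_j\le(1+\log T)/(2c)$. We obtain
\begin{equation}\label{eq:logY}
\log Y_t(u)\le\Gamma-\beta p\sum_{j=t_0}^{t-1}\big(V_j(v_j)-V_j(u)\big),\qquad\Gamma:=\beta(16+G^2B)\frac{1+\log T}{2c}+B^2 .
\end{equation}

\emph{Step 3: the weights.} Let $\mathcal N_j:=\int e^{-\kappa pV_j}\,d\rho_j$. By induction, the weight of the $k$-th particle in $\rho_t$ is
\[
\frac{1}{|\A|N(t+1)}\prod_{j=t_0}^{t-1}\frac{e^{-\kappa pV_j(v_j^k)}}{\mathcal N_j}.
\]
For $t=T$ this expression is the final weight multiplied by $T/(T+1)$. Without births, it is the weight divided by $t+1$. In all cases its sum over $k$ is at most one. Hoeffding's lemma gives $\log\mathcal N_j\le-\kappa p\bar V_j+(\kappa pM')^2/8$, where $M'=M+4$. Therefore
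\[
\frac1N\sum_{k=1}^N\exp\Big(-\kappa p\sum_{j=t_0}^{t-1}\big(V_j(v_j^k)-\bar V_j\big)\Big)\le2(T+1)e^{(\kappa M')^2/8}.
\]
Since $\kappa=2\beta$, this and \eqref{eq:logY} give \eqref{eq:key} with $H:=2(T+1)\exp(2\Gamma+(\kappa M')^2/8)$.
\end{proof}

\subsection{Uniform concentration}

The best response $u$ depends on the whole run, so we need to control $Z_T(u)$ for all $u$ at once. A union bound over a net would bring in the dimension. We avoid it by using that $Y^k$ depends on $u$ only through inner products with bounded vectors.

\begin{lemma}\label{lem:conc}
Let $\tilde H\ge1$ be deterministic. Outside an event of probability at most
\[
4\exp\Big(C_2T^2\log(3N)-\frac{N}{C_2\tilde HT}\Big),
\]
every $u\in\K$ with $\max_{t_0\le t<T}S_t(u)\le\tilde H$ satisfies $Z_T(u)>1/(2e)$.
\end{lemma}

\begin{proof}
Consider the following random closed subset of the ambient space:
\[
\mathcal D:=\Big\{u:\ Z_T(u)\le\tfrac12\ \text{ and }\max_{t_0\le t<T}S_t(u)\le e^2\tilde H\Big\}.
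\]

\emph{Step 1: a fixed point rarely belongs to $\mathcal D$.} For fixed $u$,
\[
Z_{t+1}-Z_t=\frac1N\sum_{k=1}^NY_t^k\Big(\frac{X_t^k}{m_t^k}-1\Big).
\]
Given $\F_t$, the summands are independent and centered. By \eqref{eq:J}, the $k$-th one lies in an interval of length $JY_t^k$. Hoeffding's lemma shows that, for every $\alpha>0$,
\[
\exp\Big(-\alpha(Z_t-1)-\frac{\alpha^2J^2}{8N}\sum_{j=t_0}^{t-1}S_j\Big)
\]
is a supermartingale that starts at one. Markov's inequality with $\alpha=2N/(e^2J^2\tilde HT)$ gives
\begin{equation}\label{eq:fixedu}
\mathbb P(u\in\mathcal D)\le\exp\Big(-\frac{N}{2e^2J^2\tilde HT}\Big).
\end{equation}

\emph{Step 2: stability under Gaussian perturbations.} Fix a realization of the run. By \eqref{eq:m} and \eqref{eq:J}, for all $u$, $w$ and $t$,
\begin{align*}
\big|\log Y_t^k(u+w)-\log Y_t^k(u)\big|&\le\beta\sum_{j=t_0}^{T-1}\Big(|g_j^k\cdot w|+J\int|g\cdot w|\,Q_j(v_j^k;dg)\Big)\\
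&\le D\int|g\cdot w|\,dq_k(g),
\end{align*}
where $D:=\beta(1+J)T$, and $q_k$ is a probability measure on $\{|g|\le G\}$ that does not depend on $u$, $w$ or $t$.

Define $\tau>0$ by $\tau^{-2}:=4D^2G^2\log(3N)$, and let $\gamma_u$ be the Gaussian measure with mean $u$ and covariance $\tau^2I$. A standard normal variable $W$ satisfies $\E e^{W^2/4}=\sqrt2$. Hence, by Jensen's inequality,
\[
\int\exp\Big(\frac{1}{4G^2\tau^2}\Big(\int|g\cdot w|\,dq_k(g)\Big)^2\Big)\,d\gamma_0(w)\le\sqrt2 .
\]
So the set of $w$ with $D\int|g\cdot w|\,dq_k>1$ has $\gamma_0$-measure at most $\sqrt2/(3N)\le1/(2N)$. After a union bound over $k$, we get a set of $w$ of $\gamma_0$-measure at least $1/2$ on which
\begin{equation}\label{eq:stable}
e^{-1}\le\frac{Y_t^k(u+w)}{Y_t^k(u)}\le e\qquad\text{for all }k,\ t,\ u .
\end{equation}

\emph{Step 3: change of measure.} Suppose that some $u\in\K$ satisfies $\max_{t_0\le t<T}S_t(u)\le\tilde H$ and $Z_T(u)\le1/(2e)$. By \eqref{eq:stable}, $\gamma_u(\mathcal D)\ge1/2$. The Cauchy--Schwarz inequality gives
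\[
\frac14\le\gamma_u(\mathcal D)^2\le\gamma_0(\mathcal D)\int\Big(\frac{d\gamma_u}{d\gamma_0}\Big)^2d\gamma_0=\gamma_0(\mathcal D)\,e^{|u|^2/\tau^2}.
\]
Since $|u|\le1$, such a $u$ can exist only on the event $\{\gamma_0(\mathcal D)\ge\frac14e^{-1/\tau^2}\}$. By Fubini's theorem, $\E\gamma_0(\mathcal D)$ is bounded by the right-hand side of \eqref{eq:fixedu}. Markov's inequality concludes the proof.
\end{proof}

\subsection{Choosing the cohort}

\begin{proof}[Proof of Theorem \ref{thm:online}]
We apply Lemma \ref{lem:conc} to each of the at most $2T$ cohorts. Since $\log(3N)\le2\sqrt N$, the exceptional events have total probability at most $e^{-3T}$ as soon as
\begin{equation}\label{eq:Nlarge}
N\ge C_3\tilde H^2T^6 .
\end{equation}
We work outside these events.

With births we take $\tilde H=H$. Then \eqref{eq:Nlarge} follows from $N\ge T^{C/c}$ if $C$ is large. Fix $(a,u)\in\A\times\K$, and let $t_0$ minimize $t\mapsto\Reg_{0,t}(a,u)$ over $\{0,\dots,T\}$. This $t_0$ is not a stopping time, which is harmless because the conclusion of Lemma \ref{lem:conc} holds for all cohorts simultaneously. By the choice of $t_0$,
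\[
\Reg_{0,t_0}(a,u)\le0\qquad\text{and}\qquad\Reg_{t_0,t}(a,u)\ge0\quad\text{for }t_0\le t\le T .
\]
If $t_0=T$ there is nothing to prove. Otherwise, consider the cohort of type $a$ born in round $t_0$. By \eqref{eq:key} it satisfies $S_t(u)\le H$ for all $t$, and so $Z_T(u)>1/(2e)$. We now use \eqref{eq:key} a second time:
\begin{equation}\label{eq:final}
\frac1{4e^2}\le Z_T(u)^2\le S_T(u)\le H\exp\big(-\kappa p\,\Reg_{t_0,T}(a,u)\big).
\end{equation}
It follows that
\[
\Reg_{0,T}(a,u)\le\Reg_{t_0,T}(a,u)\le\frac{\sqrt T}{\kappa}\log(4e^2H)\le\frac Cc\sqrt T\log T .
\]

Without births only $t_0=0$ is available. Since $\Reg_{0,t}\ge-M'T$, the bound \eqref{eq:key} gives $S_t(u)\le\tilde H:=He^{\kappa M'\sqrt T}$. With this choice \eqref{eq:Nlarge} follows from $N\ge T^{C/c}e^{C\sqrt T}$, and \eqref{eq:final} holds as before.
\end{proof}

\subsection{Corollaries of Theorem \ref{thm:online}}

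\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\beta:=\kappa/2\ge\beta_0$. Let $\F_t$ be generated by the history of all populations, up to and including the births of round $t$. By Proposition \ref{prop:convex}, each population satisfies Assumption \ref{ass:online}, with $1/c\le\Lambda$. Thus each $\Reg^i$ is at most $C\Lambda\sqrt T\log T$, except with probability $e^{-3T}$.

The fraction of indices $i\ge1$ for which this bound fails has mean at most $e^{-3T}$. It is therefore at most $e^{-T}$, except with probability $e^{-2T}$. For these indices we still have $\Reg^i\le M'T$. By \eqref{eq:gapreg}, with probability at least $1-e^{-2T}-e^{-3T}\ge1-e^{-T}$,
\[
\gap(\bar\pi_T,\bar\nu_T)\le2C\Lambda\frac{\log T}{\sqrt T}+M'e^{-T}.
\]
This gives \eqref{eq:main} after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learning}]
The function $F_n(\nu):=\max_\pi\U(\pi,\nu)$ is the empirical version of $F_*$. It satisfies
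\[
F_n(\bar\nu_T)\le\inf F_n+\gap(\bar\pi_T,\bar\nu_T)\qquad\text{and}\qquad\E\inf F_n\le\inf F_* .
\]
The gap is bounded, so its expectation obeys \eqref{eq:main} with a larger $C$.

Given the run, the neurons $(a_j,b_j)$ of $\hat\nu$ are i.i.d.\ with law $\bar\nu_T$. Let $\zeta_j$ be independent uniform signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{LeT} give
\[
\E\sup_{|x|\le1}|h_{\hat\nu}(x)-h_{\bar\nu_T}(x)|\le\frac{2|f(0)|}{\sqrt m}+4L\,\E\Big|\frac1m\sum_{j=1}^m\zeta_jb_j\Big|\le\frac{6L}{\sqrt m}.
\]
The weight decay term is unbiased, so $\E F_n(\hat\nu)\le\E F_n(\bar\nu_T)+6L^2/\sqrt m$.

Finally, on equally weighted networks with $m$ neurons of given signs, $F_n$ and $F_*$ are $(L^2+2)$-Lipschitz for the distance $\max_j|b_j-b_j'|$. For each of the $2^m$ choices of signs, these networks have a $1/n$-net of size at most $(3n)^{md}$. Hoeffding's inequality and a union bound show that the supremum of $|F_n-F_*|$ over all of them has mean at most $C\sqrt{md\log(2n)/n}$. Adding the three estimates proves the claim.
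\end{proof}

\begin{remark}[Ensembles of deep networks]\label{rem:deep}
The experiments in \cite{GG} use a risk that is linear in $\nu$. Consider
\[
\Risk(\pi,\nu)=\frac1n\sum_{i=1}^n\iint\Psi_i(W\tilde x,\vartheta)\,d\nu(W,\vartheta)\,d\pi^i(\tilde x),
\]
where $W\in\R^{k_1\times d}$ is the first layer of a network and $\vartheta\in\R^{k_2}$ collects its other parameters. Let $(W,\vartheta)$ range over a compact convex subset of the Euclidean unit ball that contains $0$, with weight decay $c_l|(W,\vartheta)|^2$. Suppose that $|\Psi_i|$, $|\nabla\Psi_i|$ and $\mathrm{Lip}(\nabla\Psi_i)$ are at most $L$. Let $k=k_1+k_2$. Form the stochastic gradients by the chain rule, with $\pm\nabla\Psi_i$ replaced by $\pm\nabla\Psi_i+\sigma\zeta$, where $\zeta$ is uniform on $\{-1,1\}^k$ and $\sigma=4L\sqrt k$.

The proof of Proposition \ref{prop:convex} then applies with vectors $w,q,\bar q\in\R^k$. Here $w$ is the difference of the two arguments of $\Psi_i$, $q=\pm\nabla\Psi_i$ at the current one, and $\bar q$ is the average of $\pm\nabla\Psi_i$ between them. With $s=(q+\sigma\zeta)\cdot w$ and $r:=1+\zeta\cdot(\bar q-q)/\sigma\ge1/2$, we have
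\[
\E[rs]=\E[\bar q\cdot w],\qquad\E(r-1)^2\le\frac{L^2}{\sigma^2}\E|w|^2\le\frac{L^2}{\sigma^4}\E s^2 .
\]
Hence Theorem \ref{thm:main} holds for this model, with constants that depend on $k$ but not on $d$ or $n$. This includes smooth multiclass losses.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In both constructions we take $\X_i=\{x_i\}$ and $c_a=1$. Since the loss is affine, $V^0$ does not depend on $(\pi,\nu)$, and
\[
\U(\pi,\nu)=1+\int V^0\,d\nu,\qquad\gap(\pi,\nu)=\int V^0\,d\nu-\min V^0 .
\]

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\omega$ be uniform on the unit sphere, and take the data $(\omega,-1)$, $(\omega/2,1)$, $(\omega/2,1)$. With $r:=b\cdot\omega$,
\[
V^0(a,b)=-\frac a3\,\psi(r)+\frac{|b|^2}{40},\qquad\psi(r):=2\tanh(r/2)-\tanh r .
\]
We have $\psi(0)=0$ and $\psi'(r)=\tanh^2r-\tanh^2(r/2)\in[0,r^2]$.

A gradient step with learning rate $\eta\in[0,20]$ sends $r$ to $(1-\eta/20)r+\eta a\psi'(r)/3$. If $|r|\le3/20$, this has modulus at most $|r|$. The projection onto the unit ball does not increase $|r|$ either. So the slab $\{|r|\le3/20\}$ is invariant. On this slab,
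\[
V^0\ge-\frac{|r|^3}{9}+\frac{r^2}{40}\ge0 .
\]
On the other hand $\psi(1)>0.16$, so $V^0(1,\omega)<-1/40$. Every $\nu$ supported on the slab thus has gap larger than $1/40$.

For fixed $|b|\le1$, the standard estimate for spherical caps gives $\mathbb P(|b\cdot\omega|>3/20)\le2e^{-9d/800}\le2e^{-d/90}$. A union bound over the $N'$ initial positions concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
We use the following standard consequence of the randomized exponential time hypothesis: no bounded-error algorithm solves Max-Cut in time $2^{o(k)}$ on multigraphs with $k$ vertices and $1\le m\le k^2$ edges. It follows from the sparsification lemma \cite{IPZ} and the linear-size reduction from 3-SAT to Max-Cut through NAE-3-SAT \cite[Chapter 9]{Pap}.

Given such a multigraph with edge set $E$, let $d=k$, $\B=[-k^{-1/2},k^{-1/2}]^k$ and $c_l=1/(4k)$. Let $e_1,\dots,e_k$ be the standard basis. The data consist of $k$ copies of each of the vectors $\pm(e_i-e_j)/2$ with $ij\in E$, and $m$ copies of each of the vectors $\pm e_i$. All labels are $1$, and $n=4km$. Since $f(s)+f(-s)=s^2$,
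\[
\frac1n\sum_{i=1}^nf(b\cdot x_i)=\frac1{16m}\sum_{ij\in E}(b_i-b_j)^2+\frac{|b|^2}{4k}.
\]
Therefore $V^0(-1,b)\ge0$ and $V^0(1,b)=-\frac1{16m}\sum_{ij\in E}(b_i-b_j)^2$. The latter function is concave, so it attains its minimum at a vertex of the cube. The value of the game is thus
\[
1-\frac{\mathrm{maxcut}}{4km},
\]
and knowing it within $\epsilon=1/(10km)$ determines the size of the maximum cut. Here $\Lambda=4k+1$ and $nd\Lambda/\epsilon=k^{O(1)}$. The running time in the statement would then be $2^{o(k)}$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that Wasserstein ascent-descent with independent stochastic gradients behaves like a convex optimization method on the adversarial training problem. At the mean-field level it needs neither full support nor small transport. With births, polynomially many particles suffice, for every fixed attack cost and weight decay and in every dimension. Exact gradients do not have this property.

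The results have limits. They concern smooth activations and bounded norms, and the constant in the exponent grows quickly with $L$. We have not tried to optimize it, and our values of $N$ are not meant as practical prescriptions. We also use exact losses in the reweighting step, and different particles must draw their samples independently.

Three questions seem natural. The first is whether births are needed for a polynomial bound, or whether the factor $e^{C\sqrt T}$ in Theorem \ref{thm:main} is an artifact of the proof. The second is whether a variant of the algorithm achieves the same guarantee for its last iterate. The third concerns ReLU activations, for which the negative curvature is unbounded and Proposition \ref{prop:convex} does not apply.

\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma \ref{lem:secant}}\label{app:secant}

Let
\[
\chi(s):=\frac{e^{\beta s}-1}{\beta}-s,\qquad\chi_0(s):=\frac{\beta s^2}{2+\beta|s|}.
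\]
For $s\ge0$ we have $\chi(s)\ge\beta s^2/2\ge\chi_0(s)$. For $s<0$ we also have $\chi(s)\ge\chi_0(s)$, because $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. We claim that
\begin{equation}\label{eq:pointwise}
(r-1)s\le\Big(1-\frac{r_0}2\Big)\chi(s)+\frac{(r-1)^2}{r_0\beta}.
\end{equation}
If $s\ge0$, this follows from $(r-1)s\le\beta s^2/4+(r-1)^2/\beta$. If $s<0$ and $r\ge1$, the left-hand side is nonpositive. In the remaining case $s<0$ and $\delta:=1-r\in(0,1-r_0]$. Young's inequality gives $2\delta|s|\le r_0\beta s^2/2+2\delta^2/(r_0\beta)$, and so
\[
(r-1)s=\delta\chi_0(s)+\frac{2\delta|s|}{2+\beta|s|}\le(1-r_0)\chi_0(s)+\frac{r_0}2\chi_0(s)+\frac{\delta^2}{r_0\beta}.
\]
This proves \eqref{eq:pointwise}.

For $\beta\ge1$ we have $\chi(s)\ge s^2/(2+D)$. By the assumptions on $r$ and $\beta$,
\[
\frac{\E(r-1)^2}{r_0\beta}\le\frac{A(2+D)}{r_0\beta}\,\E\chi(s)\le\frac{r_0}2\,\E\chi(s).
\]
Taking expectations in \eqref{eq:pointwise} gives $\E[(r-1)s]\le\E\chi(s)$, which is the claim. \qed

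\subsection{Well-posedness of the mean-field equation}\label{app:wp}

Let $\lambda=2+\kappa M'$. For each population $\rho$, define a measure $\mathcal T_t[\pi,\nu]$ by
\[
\lambda\int\varphi\,d\mathcal T_t[\pi,\nu]:=\iint\varphi(a,P_\K(v-\eta_tg))\,\hat Q(a,v;dg)\,d\rho+\kappa\int\varphi\,(M'-V+\bar V)\,d\rho .
\]
This is a probability measure, since $\hat Q$ has mass $2$ and $V-\bar V\le M'$. Equation \eqref{eq:mf} is equivalent to
\begin{equation}\label{eq:duhamel}
\rho_t=e^{-\lambda t}\rho_0+\int_0^t\lambda e^{-\lambda(t-s)}\,\mathcal T_s[\pi_s,\nu_s]\,ds .
\end{equation}

Endow the set of pairs $(\pi,\nu)$ with the sum of the $1$-Wasserstein distances of the $n+1$ populations. This is a complete metric space. By Assumption \ref{ass}, the functions $V$ and the vectors \eqref{eq:g0}--\eqref{eq:gi} are bounded, and they are Lipschitz in $(\pi,\nu)$, in the particle, and in the sampled opponent. Test $\mathcal T_t$ against a $1$-Lipschitz function $\varphi$ that vanishes at some point. The result is a finite sum of integrals of uniformly bounded and Lipschitz functions against products of the measures $\nu,\pi^1,\dots,\pi^n$. By Kantorovich duality, $\mathcal T_t$ is Lipschitz in $(\pi,\nu)$, uniformly in $t$ because $\eta_t\le\eta_0$. The right-hand side of \eqref{eq:duhamel} is therefore a contraction on continuous paths over a time interval of fixed length. Iterating gives a unique global solution. \qed

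\end{document}
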